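\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\EIC}{E_{\mathit{IC}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Expanders in Graphs with Hierarchical Community Structure: A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Expanders in Graphs with HCS}
\institute{}
\maketitle

\begin{abstract}
Hierarchical Community Structure (HCS) decomposes a graph by maximizing modularity recursively. The main theorem of Li et al.\ (SAT 2021) asserts that an $n$-vertex graph whose HCS has logarithmic depth and leaf size contains no expander of superpolylogarithmic size $f$, provided that every community of size $\Omega(f)$ has $o(f)$ inter-community edges.

We give a one-paragraph proof of this conclusion under a corrected hypothesis, in which the edges leaving a community are counted together with the edges between its children. The proof uses neither modularity nor a depth bound. A correction is unavoidable: with the original definition of inter-community edges, we show that the theorem is false for $f=n$, even with logarithmic community degree. By a separate, longer argument, we show that the original statement becomes true when $o(f)$ is replaced by $o(f/\log\log n)$. For $f=n$ this bound is best possible.
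\end{abstract}

\section{Introduction}

SAT solvers perform far better on industrial formulas than worst-case complexity suggests, and a long line of research looks for the reason in the graphs of those formulas. Resolution lower bounds commonly rest on expansion~\cite{BW}. A natural test for a structural parameter is therefore whether its good values keep large expanders out of the graph. High modularity alone does not exclude hard formulas~\cite{MFS}.

\medskip\noindent{\bf Expanders and Hierarchical Community Structure:}
Li, Chung, Mukherjee, Vinyals, Fleming, Kolokolova, Mu and Ganesh~\cite{Li} proposed recursive modularity maximization, or HCS, as a remedy. Their Theorem~1 is the following assertion about a family of $n$-vertex graphs $G_n$.

\begin{quote}
$(\star)$ Let $f=f(n)$ be superpolylogarithmic and $O(n)$. Suppose that the HCS decomposition of $G_n$ has depth and leaf size $O(\log n)$, and that each community of size $\Omega(f)$ has $o(f)$ inter-community edges. Then $G_n$ contains no expander of size $f$.
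\end{quote}

\noindent The leaf bound is a standing assumption in~\cite[Appendix~C.1]{Li}, as is a bound of $O(\log n)$ on the community degree.

Our aim is a simpler proof. However, $(\star)$ cannot be proved at its literal strength, because it is false under the definitions of~\cite{Li}. We therefore give a very short proof of a corrected statement, and then determine how much of the literal statement survives.

\medskip\noindent{\bf Contributions:}
\begin{enumerate}
\item {\bf A Short Proof:} Statement $(\star)$ holds if the bound $o(f)$ also covers the edges that leave the community. This is a stronger hypothesis on edges than that of~\cite{Li}. In exchange, the depth bound can be dropped and the decomposition need not maximize modularity. The proof is a single double count (See Theorem~\ref{th:short}).

\item {\bf A Counterexample:} If only edges between children are counted, as in~\cite{Li}, then $(\star)$ fails for $f=n$. Our example maximizes modularity exactly at every node and meets both standing assumptions (See Theorem~\ref{th:counter}).

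\item {\bf The Right Bound for the Original Definition:} Statement $(\star)$ holds with $o(f/\log\log n)$ in place of $o(f)$ and no other change. For $f=n$, the counterexample shows that $O(f/\log\log n)$ is not enough (See Theorem~\ref{th:sharp}).
\end{enumerate}

\section{Preliminaries}

\noindent{\bf Graphs:}
All graphs are finite and simple. We write $e(S)$ for the number of edges inside a vertex set $S$, $e(S,T)$ for the number between disjoint sets $S$ and $T$, $\bar S$ for the complement of $S$, and $\vol(S)$ for the sum of the degrees $d(v)$ over $v\in S$. The identity matrix, the all-ones matrix and the all-ones vector are $I$, $J$ and $\one$.

\medskip\noindent{\bf Community Structure and Modularity:}
Consider a graph with adjacency matrix $A$ and $m\ge1$ edges. The modularity~\cite{NG} of a vertex partition $P$ is $Q(P)=-\cost(P)/m$, where
\begin{equation}\label{eq:cost}
\cost(P)=\sum_{\{u,v\}\text{ separated by }P}\Bigl(A_{uv}-\frac{d(u)d(v)}{2m}\Bigr).
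\end{equation}
This agrees with the usual formula because the summand adds up to zero over all ordered pairs $(u,v)$, including $u=v$. Grouping terms by parts gives
\begin{equation}\label{eq:parts}
2\cost(P)+2m=\sum_{S\in P}c(S),\qquad c(S)=e(S,\bar S)+\frac{\vol(S)^2}{2m}.
\end{equation}
A partition is \emph{optimal} if its cost is minimum. Splitting a part of an optimal partition cannot lower the cost. So whenever such a part is the disjoint union of $S$ and $T$,
\begin{equation}\label{eq:split}
e(S,T)\ge\frac{\vol(S)\vol(T)}{2m}.
\end{equation}

\noindent{\bf Expansion of a Graph:}
The edge expansion $h(H)$ is the minimum of $e(S,\bar S)/|S|$, computed in $H$, over non-empty sets $S$ with at most half of the vertices of $H$. A family $G_n$ \emph{contains no expander of size $f$} if $h(H_n)\to0$ for every choice of subgraphs $H_n\subseteq G_n$ with $f(n)$ vertices.

We use one external result, and only in the counterexample. It is a consequence of Friedman's theorem~\cite{Fr}; see also~\cite[Theorem~1]{Bo}.
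\begin{quote}
(F) Fix $d\ge3$ and $\varepsilon>0$. For every sufficiently large $N$ with $dN$ even, there is a simple $d$-regular graph on $N$ vertices whose adjacency matrix has norm at most $2\sqrt{d-1}+\varepsilon$ on $\one^\perp$.
\end{quote}

\section{Hierarchical Community Structure}

A \emph{hierarchical decomposition} of $G$ is a rooted tree of vertex sets, called \emph{communities}. The root is $V(G)$, and each non-leaf community is partitioned by its two or more children. It is an \emph{HCS decomposition} if the children of each non-leaf $C$ form an optimal partition of the induced graph $G[C]$, and the one-part partition is optimal at each leaf. Edgeless communities are leaves. The \emph{depth} is the greatest distance from the root to a leaf, and the \emph{community degree} is the greatest number of children of a node.

We associate two edge sets with a non-leaf community $C$.
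\begin{itemize}
\item $\EIC(C)$ consists of the edges joining two different children of $C$. These are the \emph{inter-community edges} of~\cite{Li}.
\item $\EIC^+(C)$ consists of all edges of $G$ that leave some child of $C$. It is $\EIC(C)$ together with the edges leaving $C$.
\end{itemize}
Given $f$, and assuming that all leaves have size at most $f/2$, put
\[
b=\max_{|C|>f/2}|\EIC(C)|,\qquad b^+=\max_{|C|>f/2}|\EIC^+(C)|.
\]
The assumption on the leaves holds for large $n$ in the setting of $(\star)$.

\section{Theoretical Results}

This section states the three results. Their proofs are in Appendix~\ref{app}.

\paragraph{\bf Bounding the Size of Expanders.}
Consider the deepest community that holds a majority of a subgraph $H$. Each of its children holds at most half of $H$, so the definition of expansion applies to all of them at once. Adding up the resulting inequalities gives the following bound.

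\begin{theorem}\label{th:short}
Let $H$ be a subgraph of $G$ with $f\ge2$ vertices. For every hierarchical decomposition of $G$ with depth $D$ and leaves of size at most $f/2$,
\[
h(H)\le\frac{4b^+}{f}\le\frac{4Db}{f}.
\]
In particular, a family with leaves of size at most $f/2$ and $b^+=o(f)$ contains no expander of size $f$.
\end{theorem}

Thus $(\star)$ is true with $\EIC^+$ in place of $\EIC$. By the second inequality it is also true for $\EIC$, with $o(f/\log n)$ in place of $o(f)$.

\paragraph{\bf A Counterexample to the Original Statement.}
An expander can be dismantled over many levels, with only a few edges cut at each. We show that modularity maximization can be forced to do this.

\begin{theorem}\label{th:counter}
For infinitely many $n$ there is an $n$-vertex graph $G_n$ with a unique HCS decomposition such that:
\begin{enumerate}
\item the depth, leaf size and community degree are all $O(\log n)$;
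\item every community $C$ has $|C|=O(n/\log n)$ or $|\EIC(C)|=O(n/\log\log n)$;
\item $G_n$ has a $3$-regular spanning subgraph $H_n$ with $h(H_n)\ge1/20$.
\end{enumerate}
Hence $(\star)$, with inter-community edges meaning $\EIC$, is false for $f=n$.
\end{theorem}

The example also locates the gap in the proof in~\cite{Li}. That proof selects a smallest community holding a $1-o(1)$ fraction of $H$, and infers that no child holds such a fraction. In our example the large communities form a chain holding fractions $1,\,1-1/L,\,1-2/L,\dots$ of $H$, where $L\to\infty$. Whenever one of them holds a $1-o(1)$ fraction, so does the next, and the selection cannot be made.

\paragraph{\bf The Right Bound for the Original Definition.}
For HCS decompositions, inequality~\eqref{eq:split} limits how far this dismantling can go.

\begin{theorem}\label{th:sharp}
Let $G_n$ be a family of $n$-vertex graphs with HCS decompositions of depth $(\log n)^{O(1)}$ and leaves of size at most $f/2$. If $b=o(f/\log\log n)$, then $G_n$ contains no expander of size $f$.
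\end{theorem}

\section{Related Work}

\noindent{\bf HCS and Expanders:}
The closest work is~\cite{Li}, and we know of no other proof or correction of $(\star)$. The plan of examining the last community that holds most of $H$ comes from that paper, which combines it with a separate case analysis for flat partitions. Reading ``most'' as ``more than half'' removes the case analysis. This choice is the classical centroid argument for trees, and similar descents are used in the analysis of hierarchical clustering~\cite{Da}.

\smallskip\noindent{\bf Optimal Partitions:}
Inequality~\eqref{eq:split} is standard and underlies the resolution limit of Fortunato and Barth\'elemy~\cite{FB}. Louf, McDiarmid and Skerman~\cite{LMS} relate flat modularity to expanding subgraphs, and determine when a connected component is split by an optimal partition. The first step of our Lemma~\ref{lem:peel} is an analogue of their criterion for a block with a few outside edges. Lemma~\ref{lem:nbr} is known from work of Brandes et al.~\cite{Br} and Skerman~\cite{Sk}; we include a proof for completeness.

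\smallskip\noindent{\bf Spectral Methods:}
Certifying a planted partition by eigenvalues, as we do in Lemma~\ref{lem:block}, is an idea found in the work of Boppana~\cite{Bp}. For spectral bounds on modularity see Fasino and Tudisco~\cite{FT}.

\section{Conclusions and Future Work}

A hierarchy with leaves of size at most $f/2$ excludes expanders of size $f$ when only $o(f)$ edges leave the children of each large community, and one double count proves it. Bounding only the edges between siblings by $o(f)$ is not enough. For HCS of polylogarithmic depth, $o(f/\log\log n)$ is enough. Our counterexample has unbounded degrees, and we leave open whether $(\star)$ holds for graphs of bounded degree. The experiments of~\cite{Li} and its theorem on the resolution limit are not addressed here.

\begin{thebibliography}{99}
\bibitem{BW} Ben-Sasson, E., Wigderson, A.: Short proofs are narrow---resolution made simple. J. ACM 48(2) (2001)
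\bibitem{Bp} Boppana, R.B.: Eigenvalues and graph bisection: an average-case analysis. In: FOCS (1987)
\bibitem{Bo} Bordenave, C.: A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. Ann. Sci. \'Ec. Norm. Sup\'er. 53 (2020). arXiv:1502.04482
\bibitem{Br} Brandes, U., Delling, D., Gaertler, M., G\"orke, R., Hoefer, M., Nikoloski, Z., Wagner, D.: On modularity clustering. IEEE Trans. Knowl. Data Eng. 20(2) (2008)
\bibitem{Da} Dasgupta, S.: A cost function for similarity-based hierarchical clustering. In: STOC (2016)
\bibitem{FT} Fasino, D., Tudisco, F.: An algebraic analysis of the graph modularity. SIAM J. Matrix Anal. Appl. 35(3) (2014). arXiv:1310.3031
\bibitem{FB} Fortunato, S., Barth\'elemy, M.: Resolution limit in community detection. Proc. Natl. Acad. Sci. USA 104(1) (2007)
\bibitem{Fr} Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195(910) (2008)
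\bibitem{Li} Li, C., Chung, J., Mukherjee, S., Vinyals, M., Fleming, N., Kolokolova, A., Mu, A., Ganesh, V.: On the hierarchical community structure of practical Boolean formulas. In: SAT (2021). Full version: arXiv:2103.14992
\bibitem{LMS} Louf, B., McDiarmid, C., Skerman, F.: Modularity and graph expansion. In: ITCS (2024). arXiv:2312.07521
\bibitem{MFS} Mull, N., Fremont, D.J., Seshia, S.A.: On the hardness of SAT with community structure. In: SAT (2016)
\bibitem{NG} Newman, M.E.J., Girvan, M.: Finding and evaluating community structure in networks. Phys. Rev. E 69, 026113 (2004)
\bibitem{Sk} Skerman, F.: Modularity of Networks. DPhil thesis, University of Oxford
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Theoretical Results}\label{app}

\subsection{Excluding Expanders by Double Counting}

\begin{proof}[of Theorem~\ref{th:short}]
Let $W=V(H)$, and let $C$ be a deepest community with $|C\cap W|>f/2$. Then $C$ is not a leaf, and each child $B$ of $C$ has $|B\cap W|\le f/2$. So at least $h(H)\,|B\cap W|$ edges leave $B$. Summing over the children counts each edge of $\EIC^+(C)$ at most twice, and hence
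\[
2b^+\ge h(H)\,|C\cap W|\ge h(H)\,f/2 .
\]
Finally, $b^+\le Db$. Indeed, an edge leaving a child of any community $C'$ is an inter-community edge of $C'$ or of an ancestor of $C'$, and these are at most $D$ communities, each of size at least $|C'|$. \qed
\end{proof}

\subsection{A Graph with Good HCS and a Spanning Expander}

We prove Theorem~\ref{th:counter}. We divide a cubic expander into $L$ classes and add edges so that each class is far denser than the one before. Modularity maximization then removes one class at a time. The added edges form blocks whose own HCS must be good, so we construct these first.

Throughout, $L$ is a sufficiently large integer and
\[
k=8^L,\qquad r=k/8,\qquad s=64k^r,\qquad n=Lks .
\]
Thus $\log n=\Theta(kL)$ and $\log\log n=\Theta(L)$.

\begin{lemma}\label{lem:block}
For each power of two $w$ with $1\le w\le2^{r-1}$ there is a regular graph $X$ on $s$ vertices, of degree $d$, such that:
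\begin{enumerate}
\item[(a)] $64kw\le d\le8k^2w$;
\item[(b)] $e(S,\bar S)\ge(8d/k)\,|S|\,|\bar S|/s$ for all $S\subseteq V(X)$;
\item[(c)] the HCS decomposition of $X$ is unique, and is a complete $k$-ary tree of depth $r-1$ with leaves of size $64k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Put $g_j=64\min(2^{j-1},w)$ for $1\le j\le r$. Then $g_1=64$, $g_r=64w$ and $g_{j-1}\le g_j\le2g_{j-1}$. We build regular graphs $X_j$ on $64k^j$ vertices, starting from $X_1=K_{64k}$, and take $X=X_r$.

For $j\ge2$ write $g=g_j$ and $N=64k^{j-1}$. Since $2\sqrt{63}<16$, (F) gives a $64$-regular graph on $64N/g\ge32k$ vertices whose adjacency matrix has norm at most $16$ on $\one^\perp$. Let $Y$ be the Kronecker product of that matrix with the all-ones matrix of order $g/64$. Then $Y$ is a symmetric $0/1$ matrix of order $N$, with row sums $g$ and norm at most $g/4$ on $\one^\perp$. Form $X_j$ from $k$ copies of $X_{j-1}$ by joining every two copies by the bipartite graph with matrix $Y$.

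The degree $\Delta_j$ of $X_j$ satisfies $\Delta_1=kg_1-1$ and $\Delta_j=\Delta_{j-1}+(k-1)g_j$. As $\Delta_{j-1}\ge(k-1)g_{j-1}>g_j$, we get
\begin{equation}\label{eq:deg}
kg_j<\Delta_j<jkg_j\le k^2g_j/8\qquad(2\le j\le r).
\end{equation}
This proves (a).

\emph{Spectrum.} We show by induction that the Laplacian $\mathcal L_j$ of $X_j$ has all eigenvalues at least $kg_j$ on $\one^\perp$. For the clique $X_1$ they equal $64k=kg_1$. For $j\ge2$,
\[
\mathcal L_j=I\otimes\mathcal L_{j-1}+(k-1)g\,I-(J-I)\otimes Y .
\]
On vectors constant on each copy, this acts as the $k\times k$ matrix $g(kI-J)$, whose eigenvalue on $\one^\perp$ is $kg$. The orthogonal complement consists of the vectors summing to zero on each copy. There the eigenvalues are at least
\begin{equation}\label{eq:gap}
kg_{j-1}+(k-1)g-(k-1)g/4\ \ge\ (5k-3)g/4\ \ge\ 9kg/8 .
\end{equation}
This completes the induction. Applying the bound for $j=r$ to the indicator vector of $S$, and using $kg_r\ge8d/k$, gives (b).

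\emph{Optimal partitions.} In a clique every summand of~\eqref{eq:cost} is positive, so $X_1$ is a leaf. For (c) it remains to show that, for $j\ge2$, the $k$ copies form the only optimal partition of $X_j$.

Let a non-empty set $S$ contain a fraction $a_i$ of the $i$th copy. The component of its indicator vector in the second subspace above has squared norm $N\sum_i a_i(1-a_i)$. So by~\eqref{eq:gap}, the quantity $c(S)$ from~\eqref{eq:parts} satisfies
\[
\frac{c(S)}{N}\ge kg\sum_i a_i^2-g\Bigl(\sum_i a_i\Bigr)^2
+\frac{9kg}{8}\sum_i a_i(1-a_i)+\frac{\Delta_j}{k}\Bigl(\sum_i a_i\Bigr)^2,
\]
with equality when $S$ is a copy. Put $\eta=\Delta_j/k-g$. The inequality rearranges to
\[
\frac{c(S)-(kg+\eta)|S|}{N}\ \ge\
\Bigl(\frac{kg}{8}-\eta\Bigr)\sum_i a_i(1-a_i)+\eta\sum_{i\ne i'}a_ia_{i'} .
\]
By~\eqref{eq:deg} we have $0<\eta<kg/8$. Hence $c(S)\ge(kg+\eta)|S|$, with equality exactly when $S$ is a single copy. Summing over the parts of a partition and using~\eqref{eq:parts} proves (c). \qed
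\end{proof}

\paragraph{\bf The Expander.}
By (F) there is a cubic graph on $n/2$ vertices whose adjacency matrix has norm at most $2.9$ on $\one^\perp$. Let $H$ be its bipartite double cover. Then $H$ is cubic, has $n$ vertices, and has second largest eigenvalue at most $2.9$. So $e(S,\bar S)\ge0.1\,|S|\,|\bar S|/n$ in $H$, and $h(H)\ge1/20$.

Being regular and bipartite, $H$ has a perfect matching. Put $q=Lk/2$ and index the matching edges by $\mathbb Z_q\times\{1,\dots,s\}$. Place the left end of edge $(a,x)$ in \emph{left block} $a$, and its right end in \emph{right block} $a+x\bmod q$. Each block is an independent set of $s$ vertices. Each left block is joined to each right block by at least $\lfloor s/q\rfloor\ge s/k^2$ edges. Group the blocks into $L$ \emph{classes}, each with $k/2$ left and $k/2$ right blocks.

\paragraph{\bf The Graph.}
For $1\le i\le L$ let $w_i=k^{4^i}$. This is a power of two, and it is at most $2^{r-1}$ because $3L\cdot4^L\le8^{L-1}-1$ for large $L$. Obtain $G$ from $H$ by placing, on every block of class $i$, the graph of Lemma~\ref{lem:block} with $w=w_i$. Let $d_i$ be the degree of that graph. By (a), and since $w_i=w_{i-1}^4$,
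\begin{equation}\label{eq:growth}
d_1\ge64k^5,\qquad
\frac{d_i}{d_{i-1}^2}\ge\frac{64k\,w_{i-1}^4}{64k^4w_{i-1}^2}\ge k^5\quad(i\ge2).
\end{equation}
Let $V_i$ be the union of classes $1,\dots,i$.

\begin{lemma}\label{lem:peel}
The only optimal partition of $G[V_i]$ consists of the $k$ blocks of class $i$ and, if $i\ge2$, the set $V_{i-1}$.
\end{lemma}

\begin{proof}
Take degrees and volumes in $G[V_i]$, and let $M=\vol(V_i)$. A vertex of class $j$ has degree between $d_j$ and $d_j+3\le2d_j$. So by~\eqref{eq:growth},
\[
ksd_j\le\vol(V_j)\le4ksd_j\qquad(1\le j\le i).
\]
Fix an optimal partition.

\emph{Step 1: no block is split.} Suppose that the partition cuts a block $B$ of class $j$ into non-empty pieces $B_1,\dots,B_p$ with $p\ge2$. Put
\[
\sigma=\frac1s\sum_{a<a'}|B_a|\,|B_{a'}|=\frac1{2s}\sum_a|B_a|\,(s-|B_a|)>0 .
\]
Choose $a$ with probability $\vol(B_a)/\vol(B)\le2|B_a|/s$, and move all of $B$ into the part containing $B_a$. We bound the expected change in~\eqref{eq:cost}.
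\begin{itemize}
\item By (b), at least $8d_j\sigma/k$ edges inside $B$ stop being cut.
\item The degree terms of pairs inside $B$ raise the cost by at most $s\sigma(2d_j)^2/M\le4d_j\sigma/k$.
\item For each $v\notin B$, the volume of the portion of $B$ sharing a part with $v$ is unchanged in expectation. So the other degree terms have expected change zero.
\item The expected number of moved vertices is at most $\sum_a(2|B_a|/s)(s-|B_a|)=4\sigma$. Each has at most three neighbours outside $B$, so in expectation at most $12\sigma$ edges become cut.
\end{itemize}
The expected change is at most $(12-4d_j/k)\sigma<0$, contradicting optimality.

\emph{Step 2: each block $B$ of class $i$ is a part.} Otherwise the rest $T$ of its part contains a whole block. Then
\[
\frac{\vol(B)\vol(T)}{M}\ge\frac{sd_i\cdot sd_1}{4ksd_i}=\frac{sd_1}{4k}>3s\ge e(B,T),
\]
contradicting~\eqref{eq:split}.

\emph{Step 3: $V_{i-1}$ is a part if $i\ge2$.} By Step~2 it is a union of parts. Suppose there are several. Then some left block and some right block of $V_{i-1}$ lie in different parts. By~\eqref{eq:growth}, merging all parts within $V_{i-1}$ changes the cost by at most
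\[
-\frac{s}{k^2}+\frac{\vol(V_{i-1})^2}{2M}
\le-\frac{s}{k^2}+\frac{8ks\,d_{i-1}^2}{d_i}
\le-\frac{s}{k^2}+\frac{8s}{k^4}<0,
\]
again a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:counter}]
Blocks are independent in $H$, so each block induces in $G$ exactly a graph from Lemma~\ref{lem:block}. The two lemmas therefore determine the HCS decomposition of $G$. It is the chain $V_L\supset\dots\supset V_1$, with the trees of the $k$ blocks of class $i$ attached to $V_i$.

The depth is $L+r-1$, the leaf size is $64k$, and the community degree is $k+1$. All three are $O(\log n)$. Every community other than the $V_i$ has at most $s=n/(kL)=O(n/\log n)$ vertices. Every edge of $\EIC(V_i)$ is an edge of $H$ meeting class $i$, so
\[
|\EIC(V_i)|\le3ks=3n/L=O(n/\log\log n).
\]
Finally, $H$ is a cubic spanning subgraph of $G$ with $h(H)\ge1/20$. \qed
\end{proof}

\subsection{Excluding Expanders under the Original Definition}

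We prove Theorem~\ref{th:sharp}, starting from a known property of optimal partitions.

\begin{lemma}\label{lem:nbr}
In an HCS decomposition of $G$, each non-isolated vertex of $G$ has a neighbour in every community containing it.
\end{lemma}

\begin{proof}
By induction down the tree, it suffices to treat one optimal partition and a vertex $v$ of positive degree. For each part $B$ put
\[
\gamma(B)=e(\{v\},B\setminus\{v\})-\frac{d(v)\vol(B\setminus\{v\})}{2m}.
\]
These numbers sum to $d(v)^2/(2m)>0$. Moving $v$ from its part $B_0$ to $B$ lowers the cost by $\gamma(B)-\gamma(B_0)$, so $\gamma(B_0)$ is the largest of them. Thus $\gamma(B_0)>0$, and $v$ has a neighbour in $B_0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:sharp}]
Suppose that for some fixed $\alpha>0$ and arbitrarily large $n$ there is a subgraph $H$ with $f$ vertices and $h(H)\ge\alpha$. Let $W=V(H)$, and let $D$ be the depth. By Theorem~\ref{th:short}, $b\ge1$.

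The communities holding more than half of $W$ form a chain $V(G_n)=C_0\supset\dots\supset C_t$ of non-leaves, so $t<D$. Let $C_{t+1}$ be a union of children of $C_t$ with $f/4\le|C_{t+1}\cap W|\le f/2$. To find one, take a single child holding at least $f/4$ vertices of $W$ if there is such a child, and otherwise add children until $f/4$ is reached. Put
\[
m_j=e(C_j),\qquad U_j=C_j\setminus C_{j+1},\qquad\delta_j=m_j-m_{j+1}.
\]
No vertex of $W$ is isolated. So for large $n$, Lemma~\ref{lem:nbr} gives
\[
m_j\ge f/8\ge4b\quad(j\le t+1),\qquad|U_j\cap W|\le2e(U_j)\quad(j\le t).
\]

For $1\le j\le t$, let $u_j$ be the volume of $U_j$ in $G_n[C_{j-1}]$. Then $u_j\ge2e(U_j)+e(U_j,C_{j+1})\ge\delta_j$. The set $C_j$ is a part of an optimal partition of that graph, so~\eqref{eq:split} gives
\begin{equation}\label{eq:key}
b\ \ge\ e(U_j,C_{j+1})\ \ge\ u_j\,\frac{m_{j+1}}{m_{j-1}}\ \ge\ \delta_j\,\frac{m_{j+1}}{m_{j-1}} .
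\end{equation}

Call step $j\in\{0,\dots,t\}$ \emph{small} if $\delta_j\le2b$, and \emph{large} otherwise. If $1\le j\le t$ and step $j-1$ is small, then~\eqref{eq:key} yields
\[
\delta_j\le b+\frac{b\,(\delta_j+\delta_{j-1})}{m_{j+1}}\le b+\frac{\delta_j+2b}{4},
\]
so step $j$ is small too. The large steps are therefore $0,\dots,\tau-1$ for some $0\le\tau\le t+1$.

\emph{There are few large steps.} Let $1\le j\le\tau-2$. Step $j+1$ is large, so~\eqref{eq:key} gives $m_j>2m_{j+2}$, that is, $m_{j+2}<\delta_j+\delta_{j+1}$. Using~\eqref{eq:key} for $j$ and $j+1$,
\[
m_{j+2}^2\le\delta_jm_{j+1}+\delta_{j+1}m_{j+2}\le2b\,m_{j-1}.
\]
So the numbers $x_i=m_i/(2b)$, which lie in $[2,n^2]$, satisfy $x_i\ge x_{i+3}^2$ for $0\le i\le\tau-3$. Hence $2^{2^{\lfloor\tau/3\rfloor}}\le n^2$, and $\tau=O(\log\log n)$.

\emph{Small steps remove little of $H$.} Let $\tau<j\le t$. Then $m_{j-1}\le m_{j+1}+4b\le2m_{j+1}$, so $u_j\le2b$ by~\eqref{eq:key}. Using~\eqref{eq:key} again,
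\[
|U_j\cap W|\le2e(U_j)\le u_j-e(U_j,C_{j+1})
\le u_j\Bigl(1-\frac{m_{j+1}}{m_{j-1}}\Bigr)\le2b\ln\frac{m_{j-1}}{m_{j+1}} .
\]
The logarithms telescope, and $m_\tau\le m_{t+1}+2bD$. Therefore
\[
\sum_{\tau<j\le t}|U_j\cap W|\le4b\ln\frac{m_\tau}{m_{t+1}}\le4b\ln(1+D)=o(f).
\]

\emph{A sparse cut.} Let $\ell=\min(\tau,t)$. By the last bound, $C_{\ell+1}$ holds between $f/4$ and $3f/4$ vertices of $W$ for large $n$. So at least $\alpha f/4$ edges leave it. Each of them belongs to one of $\EIC(C_0),\dots,\EIC(C_\ell)$, and these sets contain at most $(\tau+1)b=o(f)$ edges in total. This is a contradiction. \qed
\end{proof}

\end{document}
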